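\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\rk}{rank}
\let\oldendproof\endproof
\def\endproof{\qed\oldendproof}

\begin{document}

\title{Shrinking Zonotopes and \\
Exact Training of Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We use the volumes of zonotopes to carry Clarkson's sampling approach
from hard margin to soft margin Support Vector Machines (SVMs).
Given $n$ vectors in $\Z^d$ of length at most $2^L$, with at most
$N\geq n$ nonzero coordinates in all, our randomized algorithm finds the
exact soft margin classifier in $O(B^{1+\eps}N+B^{O(1/\eps)})$ arithmetic
operations, where $B=d(L+\log n)$ and $\eps>0$ is any constant.
For large $n$ this saves a power of $d$ over earlier bounds, in arithmetic
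operations for sparse vectors and in bit operations for dense ones.
\end{abstract}

\section{Introduction}

A linear Support Vector Machine (SVM) takes $n$ points in $\R^d$, each
labeled positive or negative, and looks for a wide slab with the positive
points on one side and the negative points on the other.
The {\it hard margin\/} SVM insists that every point lie on its proper
side. The {\it soft margin\/} SVM~\cite{CV} lets points stray, at a price
proportional to the distance. Geometrically, the first finds the shortest
segment between two convex hulls, and the second does the same for two
smaller polytopes called reduced convex hulls~\cite{BB,CB}.

How hard is it to compute these classifiers exactly when $n$ is much
larger than $d$? Suppose that the points are integer vectors of length at
most $2^L$. Let $N$ be $n$ plus the total number of nonzero coordinates, so
that one scan of the data takes $O(N)$ operations, and let
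$B=d(L+\log n)$. The coordinates of the answer are fractions with $O(B)$
bits. In comparing bounds we quote the leading term for large $n$ and omit
logarithmic factors.

For the hard margin, Clarkson's sampling
algorithm~\cite{Clarkson,AKZ,OV} needs about $d$ scans, or $dN$
operations. Its analysis rests on the fact that $O(d)$ of the points
determine the answer. A soft margin classifier depends on every point that
strays, and there may be $\Omega(n)$ of these. Accordingly, the number of
rounds in the adaptation by Balc\'azar et al.~\cite{BDW} grows with the
number of support vectors. Assadi et al.~\cite{AKZ} point out the same
obstacle.

Bern and Eppstein~\cite{BE} related reduced convex hulls to zonotopes, and
used the ellipsoid method to compute the soft margin classifier in
$n\cdot{\rm poly}(d,L,\log n)$ operations. Better polynomials follow from
other methods of convex optimization, if we run them to $\Theta(B)$ bits
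of accuracy and then round. Cutting plane methods~\cite{Vaidya} spend $dN$
operations per bit, or $dBN$ in all. Interior point methods for SVMs were
given by Gu et al.~\cite{GSZ} and by Liu et al.~\cite{LPTWY}; the latter
extends a result for linear programs~\cite{BLL} and spends at best $nd$
operations per bit, or $ndB$ in all, whether or not the data are sparse.
For linear objective functions, Lee and Sidford~\cite{LS} spend
$\sqrt d\,N$ operations per bit, or $\sqrt d\,BN$ in all.
There are also bounds that do not involve $L$. Multidimensional
search~\cite{MT,Zemel} is linear in $n$ but exponential in $d$.
The strongly polynomial linear programming algorithm of OpenAI, even as
accelerated by Li et al.~\cite{LTF}, costs a high power of the number of
constraints, which here is at least $n$.

In this paper we show that the work of $O(B^{1+\eps})$ scans is enough,
for any fixed $\eps>0$ and any number of support vectors. We compute the
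exact soft margin classifier in
$$
O\bigl(B^{1+\eps}N+B^{O(1/\eps)}\bigr)
$$
arithmetic operations. This is nearly one scan per bit. So long as $B$ is
polynomial in $d$, the leading term beats that of every method spending
$d^cN$ operations per bit, however small the constant $c>0$. For
word-sized coordinates it comes within a factor $d^\eps$ of Clarkson's
hard margin bound. For example, if each vector has $s$ nonzero word-sized
coordinates, the cost per vector falls from $d^2$ to $sd^{1+\eps}$.
The main idea is to guess which points stray, and to measure progress by
the volume of the zonotope generated by the wrong guesses.

The result has some limitations. The algorithm is Monte Carlo, and its
additive term is too large for practical use. On dense data it does not
improve the number of arithmetic operations. There, however, it needs only
$nB^{2+\eps}$ {\it bit\/} operations, whereas $ndB$ operations on $B$-bit
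numbers amount to $ndB^2$.

\section{SVM Formulations}\label{sec:form}

We keep the notation of~\cite{BE}. The training vectors are
$x_1,\dots,x_n\in\Z^d$, with labels $y_i=\pm1$, and $I_+$ and $I_-$ index
the two classes, both nonempty. We assume $\|x_i\|\leq 2^L$ for an integer
$L\geq1$. The $L$ of~\cite{BE}, the largest number of bits in one vector,
has this property. The parameters $\mu$ and $C$ below are positive
rationals of $O(B)$ bits. We write $t^+$ for $\max(t,0)$.

The {\it reduced convex hull\/} $H_{+\mu}$ consists of the convex
combinations of the positive vectors in which no weight exceeds $\mu$, and
similarly for $H_{-\mu}$. Assume that both are nonempty.
The problem solved by Theorem~1 of~\cite{BE} is
\begin{equation}\label{hulls}
\min_\alpha\ \Bigl\|\sum_i\alpha_iy_ix_i\Bigr\|^2
\quad\mbox{subject to}\quad
0\leq\alpha_i\leq\mu,\quad
\sum_{i\in I_+}\alpha_i=\sum_{i\in I_-}\alpha_i=1 .
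\end{equation}
Its dual~\cite{BB,CB} asks for the slab $b_-\leq w\cdot x\leq b_+$ that
minimizes
\begin{equation}\label{musvm}
\tfrac12\|w\|^2-(b_+-b_-)
+\mu\sum_{i\in I_+}(b_+-x_i\cdot w)^+
+\mu\sum_{i\in I_-}(x_i\cdot w-b_-)^+ .
\end{equation}
The optimal normal $w^*=\sum_i\alpha_iy_ix_i$ is the shortest vector from
$H_{-\mu}$ to $H_{+\mu}$, and is zero if the two meet.
The $C$-SVM~\cite{CV} instead minimizes
\begin{equation}\label{csvm}
\tfrac12\|w\|^2+C\sum_i\bigl(1-y_i(x_i\cdot w+b)\bigr)^+ .
\end{equation}
Here too $w^*=\sum_i\alpha_iy_ix_i$, now with $0\leq\alpha_i\leq C$ and
$\sum_iy_i\alpha_i=0$.

Both are cases of the {\it hinge problem\/}
\begin{equation}\label{hinge}
\min_{z\in Q}\ F(z),\qquad F(z)=\psi(z)+\sum_{i=1}^n(v_i\cdot z)^+ ,
\end{equation}
in which the $v_i$ are nonzero vectors in $\Z^D$, the function $\psi$ is a
convex quadratic with rational coefficients, and $Q$ is a box with integer
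bounds. We allow $Q$ to fix some coordinates. Let $F^*$ be the minimum and
$z^*$ a fixed minimizer. The problem has {\it precision\/} $K$ if the
numbers defining $\psi$ and $Q$ have at most $K$ bits, and then a
{\it solution\/} is a point $z\in Q$ with $F(z)\leq F^*+2^{-K}$.
A standard rounding argument shows that this is all we need.

\begin{lemma}\label{round}
Each of (\ref{musvm}) and (\ref{csvm}) reduces to a hinge problem with
$D=d+2$, $\|v_i\|\leq2^{L+1}$, $O(N)$ nonzero coordinates, and precision
$O(B)$. A solution yields an exact minimizer in $O(N)+B^{O(1)}$ further
operations.
\end{lemma}

\begin{proof}
Divide (\ref{musvm}) by $\mu$, let $z=(w,b_+,b_-)$, and let $v_i$ be
$(-x_i,1,0)$ or $(x_i,0,-1)$ according to the class. Divide (\ref{csvm})
by $C$, let $z=(w,b,1)$, and let $v_i=(-y_ix_i,-y_i,1)$.

For fixed $w$, counting slopes shows that optimal offsets are order
statistics. We may take $b_+$ to be the $\lceil1/\mu\rceil$-th smallest
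$x_i\cdot w$ over $I_+$, $b_-$ the $\lceil1/\mu\rceil$-th largest over
$I_-$, and $b$ the $|I_+|$-th smallest of all the numbers $y_i-x_i\cdot w$.
These can be found in $O(N)$ operations, so it suffices to find $w^*$.
Since $\|w^*\|\leq2^L\sum_i\alpha_i$, we also see that a box with
$O(B)$-bit bounds contains an unconstrained minimizer.

Let $q$ be the denominator of $\mu$ or $C$, and let $\alpha$ be optimal.
Call $i$ free if $\alpha_i$ is strictly between its bounds. Take a vertex
$\alpha^0$ of the smallest face containing $\alpha$ in the polytope of
feasible weights, and put $w_0=\sum_i\alpha^0_iy_ix_i$. At a vertex each
equation contains at most one variable that is not at a bound, so $qw_0$
is integral. The vector $w^*-w_0$ lies in the span of the differences
$x_i-x_j$, where $i$ and $j$ are free and occur in the same equation.
Choose a basis among these differences as the columns of a matrix $E$.
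By complementary slackness $(x_i-x_j)\cdot w^*=y_i-y_j$ for each of them,
so $E^Tw^*$ is integral. As
$$
w^*=w_0+E(E^TE)^{-1}E^T(w^*-w_0),
$$
the coordinates of $w^*$ have the common denominator $q\det(E^TE)$, which
by Hadamard's inequality is at most $q'=q\,4^{(L+1)d}=2^{O(B)}$.

With the offsets minimized out, each objective is $\frac12\|w\|^2$ plus a
convex function. It therefore exceeds its minimum by at least
$\frac12\|w-w^*\|^2$. For a suitable $K=O(B)$, every solution has
$\|w-w^*\|<1/(2q'^2)$, and continued fractions~\cite{GLS} recover each
coordinate of $w^*$.
\end{proof}

A method that approximates the objective and then rounds really can need
about $dL$ bits. Let $\mu=1$, let the positive vectors be $e_1$ and
$e_{k+1}-2^{L-1}e_k$ for $k<d$, and let the negative vectors be their
opposites. The hulls are disjoint, but a separating normal must satisfy
$w_{k+1}>2^{L-1}w_k>0$, so their distance is at most
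$2\cdot2^{-(L-1)(d-1)}$.

From now on we work with problem~(\ref{hinge}). We take $2^L$ to bound the
lengths of the $v_i$, and set $B=D(L+\lceil\log_2n\rceil+2)$. Each index
$i$ has an integer {\it size\/} $s_i\leq D$, at least the number of nonzero
coordinates of $v_i$ and normally equal to it. We write
$s(J)=\sum_{i\in J}s_i$ and $N=\sum_is_i$. For SVMs these conventions
change $B$ and $N$ only by constant factors.

\section{Wrong Guesses and Zonotopes}

For a set $W$ of indices, the {\it zonotope\/} $Z(W)$ is the Minkowski sum
of the segments $[0,v_i]$, $i\in W$. The sum in~(\ref{hinge}) is the
support function of $Z(\{1,\dots,n\})$, and a single point of this
zonotope certifies the optimum.

\begin{lemma}\label{mult}
There is $\alpha^*\in[0,1]^n$, with at most $D$ fractional entries, such
that $\psi(z)+\sum_i\alpha_i^*\,v_i\cdot z\geq F^*$ for all $z\in Q$.
\end{lemma}

\begin{proof}
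The function $\psi(z)+\sum_i\alpha_i\,v_i\cdot z$ is convex in $z\in Q$
and linear in $\alpha\in[0,1]^n$, and its maximum over $\alpha$ is $F(z)$.
The minimax theorem gives an $\alpha$ satisfying the inequality. The
points of the cube with the same sum $\sum_i\alpha_iv_i$ form a polytope
cut out by $D$ equations. Let $\alpha^*$ be one of its vertices.
\end{proof}

Fix such an $\alpha^*$; it appears only in the analysis. Our algorithm
keeps a {\it guess\/} $\sigma_i\in\{0,1\}$ for each $\alpha_i^*$. Define
$$
p=\sum_i\sigma_iv_i,\qquad
u_i(z)=(1-2\sigma_i)\,v_i\cdot z,\qquad
\beta_i=|\alpha_i^*-\sigma_i| .
$$
We say that $z$ {\it violates\/} guess $i$ if $u_i(z)>0$, and that the
guess is {\it wrong\/} if $\beta_i=1$. Flipping a guess replaces $\beta_i$
by $1-\beta_i$. Checking the two values of $\sigma_i$, we find that for
every $z\in Q$,
\begin{align}
F(z)&=\psi(z)+p\cdot z+\sum_iu_i(z)^+, \label{split}\\
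F^*&\leq\psi(z)+p\cdot z+\sum_i\beta_iu_i(z). \label{lower}
\end{align}

There may be very many wrong guesses, and a given $z$ may violate just one
of them. Counting them will therefore not suffice, and we turn to volume.
Let $\rk W$ be the dimension of the span of $\{v_i\mid i\in W\}$. Let
$\vol W$ be the volume of $Z(W)$ within this span, scaled so that the
integer points of the span form a lattice of determinant one. The empty
set has volume one. By Shephard's formula~\cite{Shephard}, $\vol W$ is the
sum of $|\det I|$ over all bases $I\subseteq W$, with determinants taken
in a basis of this lattice. Put
$$
\nu(W)=\rk W+\ln\vol W,\qquad
\wid_z(W)=\sum_{i\in W}|v_i\cdot z| .
$$
The second quantity is the length of the range of $x\cdot z$ over
$x\in Z(W)$. The next lemma says that narrowing a zonotope in any one
direction lowers $\nu$. Logarithms of determinants play a similar role in
matrix sparsification~\cite{CMP,LPTWY}.

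\begin{lemma}\label{volume}
We have $0\leq\nu(W)\leq B-D$. If $E\subseteq W$, then
$\nu(W)-\nu(W\setminus E)$ is nonnegative, and it is at least
$\wid_z(E)/\wid_z(W)$ whenever $\wid_z(W)>0$.
\end{lemma}

\begin{proof}
Each $|\det I|$ is a positive integer. A lattice of integer points has
Euclidean determinant at least one, so $|\det I|\leq2^{LD}$ by Hadamard's
inequality. There are at most $n^D$ bases, and the first claim follows.

Let $W'=W\setminus E$, and suppose first that $\rk W'<\rk W$. Choose
$E'\subseteq E$ forming a basis of the span of $W$ modulo the span of $W'$.
A basis of the lattice of $W'$ extends to one of the lattice of $W$. In
these coordinates, for each basis $I\subseteq W'$, the matrix of
$I\cup E'$ is integral, nonsingular, and block triangular. Hence
$|\det(I\cup E')|\geq|\det I|$. Summing over $I$ gives
$\vol W\geq\vol W'$, so $\nu$ drops by at least one.

Now suppose that the ranks agree. Then $\vol W\geq\vol W'$ by containment,
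and we may assume $\wid_z(E)>0$. The zonotope $Z(E)$ contains a translate
of a segment $[0,e]$ with $e\cdot z=\wid_z(E)$. A chord $[x,x+te]$ of
$Z(W')$ has $t\wid_z(E)\leq\wid_z(W')$, so adding $[0,e]$ multiplies its
length by $1+1/t\geq\wid_z(W)/\wid_z(W')$. Integrating over the lines
parallel to $e$ gives
$$
\frac{\vol W'}{\vol W}\leq\frac{\wid_z(W')}{\wid_z(W)}
=1-\frac{\wid_z(E)}{\wid_z(W)} .
$$
The claim follows from $\ln(1-x)\leq-x$.
\end{proof}

For any index set $J$, define
$$
\Psi(J)=\nu\bigl(\{i\in J\mid\beta_i=1\}\bigr)
+\bigl|\{i\in J\mid0<\beta_i<1\}\bigr| .
$$

\begin{lemma}\label{psi}
We have $0\leq\Psi(J)\leq B$. For every $E\subseteq J$ and every $z$,
$$
\Psi(J)-\Psi(J\setminus E)\ \geq\
\frac{\sum_{i\in E}\beta_i|u_i(z)|}{\sum_{i\in J}\beta_i|u_i(z)|},
$$
where $0/0$ is read as $0$.
\end{lemma}

\begin{proof}
The bounds follow from Lemmas~\ref{mult} and~\ref{volume}. Neither term of
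$\Psi$ grows when $E$ is removed. If $E$ contains a fractional index, the
second term drops by at least one. Otherwise let $W$ be the set of wrong
guesses in $J$. The numerator is $\wid_z(E\cap W)$ and the denominator is
at least $\wid_z(W)$, so Lemma~\ref{volume} applies.
\end{proof}

\section{Sampling-Based Algorithms}

We begin with a simple method that does not quite work. Fix the guesses,
keep a working set $S$, and minimize $\psi(z)+p\cdot z+\sum_{i\in S}u_i(z)^+$.
Add all violated guesses to $S$ and repeat. Portnoy and Koenker~\cite{PK}
use a scheme of this kind for regression. As long as the minimum is below
$F^*$, inequality~(\ref{lower}) gives $\sum_{i\notin S}\beta_iu_i(z)>0$.
The violated guesses then carry more than half of
$\sum_{i\notin S}\beta_i|u_i(z)|$, so by Lemma~\ref{psi} the minimum
reaches $F^*$ within $2B+1$ rounds. Unfortunately, $S$ may soon hold most
of the input.

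We shall therefore estimate the remaining terms of~(\ref{split}) from a
sample, using $p\cdot z$ as a control variate in the spirit of~\cite{JZ},
and flip violated guesses at random. As in Papadimitriou's walk for
2-satisfiability~\cite{Papa}, we track the distance from the guesses to a
fixed solution. Either most flips are corrections, or the flips lower
$\Psi$. Mistaken flips can raise $\Psi$ again. To contain them we keep
recently flipped indices in small sets that are scanned often, and merge
these sets as they age, in the manner of Bentley and Saxe~\cite{BS}.

Fix constants $0<\eps\leq1$ and $c\geq1$, on which constant factors may
depend, and assume $K\leq B^c$. Subproblems are solved by the ellipsoid
method~\cite[Section~4.3]{GLS}. Given a convex function with Lipschitz
constant at most $2^\ell$ on a box with $\ell$-bit bounds, it finds a
point of the box within $2^{-\ell}$ of the minimum value, using
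${\rm poly}(D,\ell)$ evaluations and other operations. The point can be
rounded to binary fractions of $O(\ell+\log D)$ bits. We use it with a
tolerance $\eta=2^{-O(K+B)}$, chosen later, and always with
$\ell=O(K+B)$. Thus a quadratic plus $m$ weighted hinge terms costs
$O((m+1)B^{c'})$ operations, for an integer $c'$ depending only on $c$.

Set
$$
\kappa=1+\lceil3/\eps\rceil,\quad
h=\kappa^2(c'+1),\quad
g=\bigl\lceil(100hB)^{1/(\kappa(\kappa-1))}\bigr\rceil,\quad
\rho=g^\kappa .
$$
Then $\kappa$ and $h$ are constants, $g\geq2$, and
\begin{equation}\label{params}
\rho^{\kappa-1}\geq100hB,\qquad
\rho^{\kappa+2}=O(B^{1+\eps}),\qquad
g^h\geq B^{c'+1}.
\end{equation}
The algorithm takes $T=\rho^{h+\kappa+1}$ steps. Let $\gamma=1/(12\rho)$
and $\gamma'=\gamma/(h+1)$, and let
$$
R=\lceil\gamma^{-1}\ln(24T)\rceil,\qquad
\lambda=\bigl\lceil8\gamma'^{-3}\ln\bigl(24TRh(n+1)^{D+1}\bigr)\bigr\rceil .
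$$
Since $\rho=O(B^{1/(\kappa-1)})$ and $\kappa\geq4$, we have
$T=O(B^{O(1/\eps)})$, $R=O(B)$, and $\lambda=O(B^2)$. Finally, for
$0\leq j\leq h$ put
$$
q_j=\rho^{j-h},\qquad
\tau_j=T/\rho^j,\qquad
\phi_j=\frac{20N}{Tg^j},\qquad
k_j=\phi_j/q_j .
$$

The indices are partitioned into {\it levels\/} $J_0,\dots,J_h$. The last
level is the working set. Each other level $J_j$ is scanned at rate $q_j$,
and a scan flips indices of expected total size at most about $k_j$.
Initially all guesses are $0$ and all indices lie in $J_0$.
Step $t$, for $t=1,\dots,T$, has three parts.

\begin{enumerate}
\item {\it Solve.} Form $R$ independent samples. A sample consists of
$m_j=\lceil\lambda s(J_j)/k_j\rceil$ independent draws from each nonempty
$J_j$ with $j<h$, index $i$ having probability $s_i/s(J_j)$. Sample $r$
defines
\begin{align*}
M_r(z)&=\sum_{j<h}\frac{s(J_j)}{m_j}
 \sum_{i\ {\rm drawn\ from}\ J_j}\frac{u_i(z)^+}{s_i},\\
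f_r(z)&=\psi(z)+p\cdot z+\sum_{i\in J_h}u_i(z)^++(1-\gamma)M_r(z),
\end{align*}
where draws count with multiplicity and empty levels are omitted.
Find $z_r\in Q$ with $f_r(z_r)\leq\min_Qf_r+\eta$. Choose the $r$ with
smallest $f_r(z_r)$, call this number the {\it value\/} of the step, and
put $z=z_r$ and $M=M_r(z_r)$.

\item {\it Flip.} Pick at most one level $j<h$, level $j$ with probability
$q_j$. (These probabilities sum to less than one.) Select each $i\in J_j$
independently with probability
$$
\pi_i=\min\Bigl(1,\ \frac{k_j\,u_i(z)^+}{s_iM}\Bigr).
$$
If $M=0$, this means $1$ when $u_i(z)>0$ and $0$ otherwise. Flip the
selected guesses, update $p$, and move the selected indices to level
$\min(j+\kappa,h)$.

\item {\it Merge.} For $j=h,h-1,\dots,1$ in turn, if $\tau_j$ divides $t$,
move all of $J_j$ into $J_{j-1}$.
\end{enumerate}

Call a sample {\it faithful\/} if for every nonempty $J_j$ with $j<h$, and
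every set of the form $A=\{i\in J_j\mid u_i(x)/s_i>y\}$ with $x\in\R^D$
and $y\geq0$,
\begin{equation}\label{faithful}
s(A)\leq(1+\gamma')\,\frac{s(J_j)}{m_j}\,(\mbox{number of draws in }A)
+\gamma'k_j .
\end{equation}
This is a one-sided form of relative approximation~\cite{HS}. Call a step
{\it typical\/} if all its samples are faithful and at least one of them
has $f_r(z^*)\leq F^*$.

\begin{lemma}\label{typical}
With probability at least $11/12$, every step is typical.
\end{lemma}

\begin{proof}
Condition on the history before a step. Inequality~(\ref{faithful}) is
trivial if $s(A)\leq\gamma'k_j$. Otherwise the expected number of draws in
$A$ is at least $\gamma'\lambda$, and (\ref{faithful}) fails only if the
actual number is below $1-\gamma'/2$ times its expectation. By Chernoff's
bound this has probability at most $\exp(-\gamma'^3\lambda/8)$. The sets
$A$ are cut by halfspaces from the points $(1-2\sigma_i)v_i/s_i$ in
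$\R^D$, so each level has at most $(n+1)^{D+1}$ of them. Hence all $R$
samples are faithful except with probability $1/(24T)$.

The expectation of $M_r(z^*)$ is $\sum_{i\notin J_h}u_i(z^*)^+$. By
Markov's inequality, $(1-\gamma)M_r(z^*)$ is at most this sum with
probability at least $\gamma$, and then $f_r(z^*)\leq F^*$
by~(\ref{split}). All $R$ samples miss this event with probability at most
$e^{-\gamma R}\leq1/(24T)$. Now sum over the $T$ steps.
\end{proof}

Once the first part of a step is over, $\pi_i$ is defined for every
$i\notin J_h$. Three numbers then describe the second part. Writing $u_i$
for $u_i(z)$ and again reading $0/0$ as $0$, let
$$
X=\sum_{j<h}\sum_{i\in J_j}\frac{s_i\pi_i}{k_j},\qquad
Y=\sum_{j<h}\sum_{i\in J_j}\frac{\beta_is_i\pi_i}{k_j},\qquad
\Delta=\sum_{j<h}
\frac{\sum_{i\in J_j}\pi_i\beta_i|u_i|}{\sum_{i\in J_j}\beta_i|u_i|} .
$$
These measure all flips, the correcting flips, and the loss of volume.

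\begin{lemma}\label{flips}
In a typical step, $X\leq1+\gamma$. In a step with value less than $F^*$,
$Y\geq1-\gamma-2\Delta$.
\end{lemma}

\begin{proof}
For $0\leq\theta<1$, the set $\{i\in J_j\mid\pi_i>\theta\}$ is one of the
sets in~(\ref{faithful}), with $x=z$ and $y=\theta M/k_j$. Apply
(\ref{faithful}) to the chosen sample, integrate over $\theta$, divide by
$k_j$, and sum over $j$. This gives
$$
X\leq(1+\gamma')\sum_{j<h}\frac{s(J_j)}{m_j}
\sum_{i\ {\rm drawn\ from}\ J_j}\frac{\pi_i}{k_j}\ +\ h\gamma' .
$$
If $M>0$, then $\pi_i/k_j\leq u_i^+/(s_iM)$, so the double sum is at most
one. If $M=0$, no drawn guess is violated and the double sum is zero. In
either case $X\leq1+(h+1)\gamma'=1+\gamma$.

Now suppose that the value is less than $F^*$. Compare it
with~(\ref{lower}), using $\beta_iu_i\leq u_i^+$ for $i\in J_h$, to obtain
$(1-\gamma)M<\sum_{i\notin J_h}\beta_iu_i$. Let $U_1$, $U_2$, and $U_3$ be
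the sums of $\beta_i|u_i|$ over the indices $i\notin J_h$ with $\pi_i=1$,
with $0<\pi_i<1$, and with $\pi_i=0$, respectively. Then
$$
U_1+U_2-U_3>(1-\gamma)M\geq0 .
$$
Each denominator in $\Delta$ is at most $U_1+U_2+U_3<2(U_1+U_2)$, and the
numerators sum to at least $U_1$. Hence $U_1\leq2\Delta(U_1+U_2)$. An index
counted in $U_2$ has $u_i=Ms_i\pi_i/k_j$, so $U_2\leq MY$. The claim is
trivial if $\Delta\geq1/2$. Otherwise
$$
MY\geq U_2\geq(1-2\Delta)(U_1+U_2)>(1-2\Delta)(1-\gamma)M .
$$
This forces $M>0$, and dividing by $M$ completes the proof.
\end{proof}

\begin{lemma}\label{progress}
With probability at least $5/6$, some step either is not typical or has
value at least $F^*$.
\end{lemma}

\begin{proof}
Call a step active if it and all earlier steps are typical and have value
less than $F^*$. This is determined before its second part begins. We use
the nonnegative potential $\Phi_1+3\rho\Phi_2$, where
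$$
\Phi_1=\sum_{j\leq h}\frac1{\phi_j}\sum_{i\in J_j}s_i\beta_i,
\qquad
\Phi_2=\sum_{j<h}\frac{\Psi(J_j)}{q_j} .
$$
By~(\ref{params}) we have $3\rho hB\rho^{-\kappa}\leq0.03$. Initially
$\Phi_1\leq N/\phi_0=0.05T$ and $\Phi_2\leq B\rho^h\leq TB\rho^{-\kappa}$,
so the potential starts at no more than $0.08T$.

Consider the second part of an active step, conditioned on everything
before it. An index $i\in J_j$, $j<h$, is flipped with probability
$q_j\pi_i$. Its term in $\Phi_1$ then changes from $s_i\beta_i/\phi_j$ to
at most $\rho s_i(1-\beta_i)/\phi_j$, since it moves at most $\kappa$
levels. As $q_j/\phi_j=1/k_j$, Lemma~\ref{flips} bounds the expected change
in $\Phi_1$ by
$$
\rho X-(\rho+1)Y\leq-1+(2\rho+1)\gamma+(2\rho+2)\Delta
\leq-\tfrac34+3\rho\Delta .
$$
By Lemma~\ref{psi}, removing the selected indices from their level lowers
$\Phi_2$ by at least $\Delta$ in expectation. Inserting them into level
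$j+\kappa<h$ raises $\Phi_2$ by at most $B/q_{j+\kappa}$, and this happens
with probability at most $q_j=\rho^{-\kappa}q_{j+\kappa}$. Insertion into
level $h$ does not affect $\Phi_2$. So the expected change in $\Phi_2$ is
at most $-\Delta+hB\rho^{-\kappa}$. The terms in $\Delta$ cancel, and the
potential falls by at least $0.72$ in expectation.

Merging never raises $\Phi_1$. Level $j$ is merged into level $j-1$ a total
of $\rho^j$ times, each time raising $\Phi_2$ by at most
$B/q_{j-1}=B\rho^{h-j+1}$. All merges together therefore raise the
potential by at most $3\rho hB\rho^{h+1}\leq0.03T$.

Summing over the active steps, we see that their expected number is at
most $0.11T/0.72<T/6$. Hence all $T$ steps are active with probability less
than $1/6$.
\end{proof}

\begin{lemma}\label{work}
Count operations until the algorithm ends or finishes the first part of a
step that is not typical. The expected count is
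$O(B^{1+\eps}N+B^{O(1/\eps)})$.
\end{lemma}

\begin{proof}
Regard all levels as empty once counting stops. Let $j\geq1$. Levels
$j,\dots,h$ are empty at the start and after every step divisible by
$\tau_j$. So at any moment each member of $J_j$ has been flipped during
the last $\tau_j$ steps, in a scan of some level $j'\geq j-\kappa$. Such
levels have $q_{j'}k_{j'}=\phi_{j'}\leq\rho\phi_j$. In a typical step, the
expected total size flipped from them is thus at most
$\rho\phi_jX\leq2\rho\phi_j$. Consequently
\begin{equation}\label{sizes}
{\bf E}\,s(J_j)\leq2\rho\tau_j\phi_j=\frac{40\rho N}{(\rho g)^j},
\end{equation}
and the same bound holds trivially for $j=0$.

Store each level as an array that lists index $i$ in $s_i$ consecutive
places. A draw then takes constant time, and scanning or moving $J_j$,
including the updates to $p$, takes $O(1+s(J_j))$. Apart from a constant
per step, all the scans of level $j$ have expected cost
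$O(Tq_j\rho N/(\rho g)^j)=O(\rho^{\kappa+2}N)$, and its $\rho^j$ merges
have expected cost $O(\rho N)$.

It remains to pay for the $TR$ subproblems. By (\ref{sizes})
and~(\ref{params}), the terms from $J_h$ have expected cost
$$
O\bigl(TRB^{c'}\rho N/(\rho g)^h\bigr)
=O\bigl(\rho^{\kappa+2}N\cdot RB^{c'}/g^h\bigr)=O(\rho^{\kappa+2}N).
$$
Since $k_j=20N/(\rho^{\kappa+1}(\rho g)^j)$, the expectation of $m_j$ is at
most $1+2\lambda\rho^{\kappa+2}$. The rest of the expected cost is therefore
$O(TRB^{c'}\lambda\rho^{\kappa+2})=O(B^{O(1/\eps)})$. There are constantly
many levels, and $\rho^{\kappa+2}=O(B^{1+\eps})$.
\end{proof}

\begin{theorem}\label{thm:hinge}
Fix $0<\eps\leq1$ and $c\geq1$. There is an algorithm that solves a hinge
problem of precision $K\leq B^c$, with probability at least $2/3$, in
$O(B^{1+\eps}N+B^{O(1/\eps)})$ arithmetic operations on numbers of
$B^{O(1)}$ bits.
\end{theorem}

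\begin{proof}
First add $\delta\|z\|^2$ to $\psi$, with $\delta=2^{-O(K+B)}$ so small
that this term is at most $2^{-K-1}$ on $Q$. Let $F$, $F^*$, and $z^*$
refer to the new problem, which it suffices to solve to within
$2^{-K-1}$. On $Q$, the function $F$ and all the functions $f_r$ have
Lipschitz constant $2^{O(K+B)}$, since the weights in a sample sum to at
most $N$. Choose $\eta=2^{-O(K+B)}$ so that $z\in Q$ and
$\|z-z^*\|^2\leq4\eta/\delta$ imply $F(z)\leq F^*+2^{-K-1}$.

Run the $T$ steps, giving up if the work exceeds twelve times the bound of
Lemma~\ref{work}. Take the step of largest value, evaluate $F$ at its
points $z_1,\dots,z_R$, and return the best of them. The evaluations cost
$O(R(N+D^2))$, which is within our bound.

By Lemmas~\ref{typical}, \ref{progress}, and~\ref{work} and Markov's
inequality, with probability at least $1-\frac1{12}-\frac16-\frac1{12}$ we
do not give up, every step is typical, and the largest value is at least
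$F^*$. In the step with that value, some sample $r$ then satisfies
$$
f_r(z^*)\leq F^*\leq f_r(z_r)\leq\min_Qf_r+\eta .
$$
Since $f_r(z)-\delta\|z\|^2$ is convex, the value of $f_r$ at the midpoint
of $z_r$ and $z^*$ is at most
$\min_Qf_r+\eta-\frac\delta4\|z_r-z^*\|^2$. Hence
$\|z_r-z^*\|^2\leq4\eta/\delta$, as required.

Finally, the sample weights have as a common denominator the product of
the nonzero $m_j$ and the least common multiple of $1,\dots,D$, which is
$2^{O(B)}$. Outside the ellipsoid method, all numbers therefore have
$O(K+B)$ bits.
\end{proof}

Keeping the best of $k$ independent runs lowers the failure probability to
$3^{-k}$. Lemma~\ref{round} and Theorem~\ref{thm:hinge} together give our
improvement of Theorem~1 of~\cite{BE}.

\begin{theorem}\label{thm:svm}
Fix $0<\eps\leq1$. Suppose we are given $n$ labeled vectors in $\Z^d$ of
length at most $2^L$, with at most $N\geq n$ nonzero coordinates in all,
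and a parameter $\mu$ or $C$ of $O(B)$ bits, where $B=d(L+\log n)$. Then an
exact soft margin classifier, in formulation (\ref{musvm})
or~(\ref{csvm}), can be computed with probability at least $2/3$ in
$O(B^{1+\eps}N+B^{O(1/\eps)})$ arithmetic operations on numbers of
$B^{O(1)}$ bits.
\end{theorem}

A scan multiplies a matrix of short integers by a vector of long ones.
For dense data this leads to a saving in bit operations. We use the theorem
of Lotti and Romani~\cite{LR} that for every $\eps>0$ there is a constant
$k$ such that a $D^k\times D$ matrix can be multiplied by a $D\times D$
matrix with a bilinear algorithm of $O(D^{k+1+\eps})$ operations.

\begin{corollary}\label{bits}
For every fixed $\eps>0$, the classifier of Theorem~\ref{thm:svm} can be
computed with probability at least $2/3$ in $O(nB^{2+\eps})+B^{O(1)}$ bit
operations, where the last exponent depends on $\eps$.
\end{corollary}

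\begin{proof}
Give every index the size $D$. Draws are now uniform, so each index need be
stored only once. Enlarge $c'$ so that $O((m+1)B^{c'})$ bounds the bit cost
of a subproblem. The proof of Lemma~\ref{work} then shows that the
subproblems take $O(nB^{1+\eps})+B^{O(1)}$ expected bit operations, and
that the scans and merges visit $O(nB^{1+\eps})$ indices in expectation.

Since $K=O(B)$, each point $z$ is a power of two times a vector of
$O(B)$-bit integers. Cut each integer into $D$ pieces of $O(B/D)$ bits,
turning $z$ into a $D\times D$ matrix. The coordinates of the $v_i$ also
have $O(B/D)$ bits. In a scan, multiply the $v_i$ by this matrix in groups
of $D^k$, padding the last group, and reassemble the products $v_i\cdot z$.
A fixed bilinear algorithm over the rationals, applied recursively,
lengthens its operands by only $O(\log D)$ bits. Thus the products cost
$O(B^{1+2\eps})$ bit operations per index, plus $B^{O(1)}$ per scan for the
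padding. Tossing the coin with probability $\pi_i$, updating $p$, and moving
the index fit in the same bound. The final $R$ evaluations, and the products
$x_i\cdot w^*$ in Lemma~\ref{round}, are computed like scans. Cut off long
runs as before, and replace $\eps$ by $\eps/3$.
\end{proof}

Bern and Eppstein also treat linear optimization over the intersection of
two zonotopes. They show that for the zonotopes generated by the vectors
$(x_i,1)$ of the two classes, the largest last coordinate in the
intersection gives the reciprocal of the $\mu$ at which the reduced convex
hulls first meet. Our bound covers this measure of separability as well.

\begin{corollary}
Let $I_1$ and $I_2$ partition the indices, and let $a\in\Z^D$ have length
at most $2^L$. The maximum of $a\cdot x$ over $Z(I_1)\cap Z(I_2)$ can be
computed exactly, with probability at least $2/3$, in
$O(B^{1+\eps}N+B^{O(1/\eps)})$ arithmetic operations.
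\end{corollary}

\begin{proof}
The intersection is bounded and contains the origin. By linear programming
duality, the maximum equals
$$
\min_{y\in\R^D}\ \sum_{i\in I_1}\bigl(v_i\cdot(a-y)\bigr)^+
+\sum_{i\in I_2}(v_i\cdot y)^+ .
$$
This is a hinge problem in $z=(y,1)$, with vectors of length at most
$2^{2L+1}$. The minimum is attained throughout some minimal face of the
arrangement of the $n$ breakpoint hyperplanes. By Cramer's rule that face
contains a point whose numerators and common denominator are $2^{O(B)}$.
So a box with $O(B)$-bit bounds suffices, and the minimum has denominator
$2^{O(B)}$. Apply Theorem~\ref{thm:hinge} with $K=O(B)$ and round the value
by continued fractions.
\end{proof}

\section{Discussion and Conclusions}

Clarkson's analysis counts the members of an optimal basis that remain to
be found. We have seen that the logarithm of the volume of a zonotope can
replace this count when the basis is large. Nothing in
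Theorem~\ref{thm:hinge} is special to classification. Since $|t|=2t^+-t$,
for instance, it applies to least absolute deviations regression.

Two questions concern the algorithm itself. The factor $B^\eps$ arises
because the rate of flipping must fall from level to level, so that few
indices ever reach the ellipsoid method. Can it be made polylogarithmic
while the additive term stays polynomial? And can the algorithm be made
deterministic, as that of Bern and Eppstein is?

A deeper question concerns $L$. The desired accuracy affects our leading
term only by a constant factor, but the lengths of the training vectors
enter through the range of volumes in Lemma~\ref{volume}. For the hard
margin, the number of scans does not depend on the coordinates at all. We do
not know whether the work of about $d$ scans suffices for the soft margin
with arbitrary real data.

\end{document}
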